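# Quadratic Assignment Problems that are linearizable up to a few products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Erdoğan and Tansel reduced the Quadratic Assignment Problem to the Linear Assignment Problem when the costs decompose additively, or multiplicatively with a sign condition. We allow both kinds of terms at once. Let $\rho$ be the least number of products of two linear functions that must be added to a linear function to reproduce the objective on all assignments. The linearizable instances are those with $\rho=0$. For size $n\ge4$, we show that $\rho$ is within constant factors of the generic rank of an explicit matrix. For rational costs, we find a decomposition with at most $128\rho$ products in deterministic polynomial time, however large $\rho$ is. For each fixed $\rho$, this yields a fully polynomial randomized approximation scheme, with error relative to the range of the objective, and an exact randomized pseudo-polynomial algorithm for integer costs. If the objective is a linear function minus a fixed number of squares, and its second differences are polynomially bounded integers, the instance is solved exactly as polynomially many Linear Assignment Problems. None of the algorithms needs a decomposition as input.

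*Keywords:* Quadratic Assignment Problem; Linear Assignment Problem; Linearization; Low-rank matrix completion

## 1. Introduction

In the Quadratic Assignment Problem (QAP), $n$ facilities are placed at $n$ locations, one at each, and a cost is charged for every pair of placements. Koopmans and Beckmann [1] took this cost to be a flow times a distance, and Lawler [2] allowed it to be arbitrary. We use the general form. Let $I=\{1,\dots,n\}$, and call an $n\times n$ permutation matrix $X=(x_{ij})$ an *assignment*. The problem is to minimize

$$f(X)=\sum_{i,j,k,l\in I}C_{ijkl}\,x_{ij}x_{kl}\tag{1}$$

over all assignments. The Linear Assignment Problem (LAP) has the objective $\langle c,X\rangle=\sum_{i,j}c_{ij}x_{ij}$ instead. The LAP is solvable in polynomial time, while the QAP is strongly NP-hard [3]. An instance of the QAP is *linearizable* if $f$ agrees with a LAP objective on every assignment.

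Erdoğan and Tansel [4] gave two recognizable classes of instances that reduce to the LAP. In their Class 1, the relevant costs are a sum of arrays each of which omits an index, and the instance is linearizable. In their Class 2, the relevant costs are $v_{ij}v_{kl}$, and $\langle v,X\rangle$ does not change sign over the assignments.

The additive theory has since been completed. Kabadi and Punnen [5] characterized all linearizable instances and recognized them in $O(n^4)$ time, and later in $O(n^2)$ time for the Koopmans–Beckmann form [6]. Adams and Waddell [7,8] explained linearizability through the level-1 reformulation-linearization technique. Çela et al. [9] characterized it for the feedback arc set and traveling salesman cases.

Our subject is the *mixed decomposition*

$$f(X)=\langle c,X\rangle+\sum_{t=1}^{r}\langle u^t,X\rangle\langle v^t,X\rangle\qquad\text{for every assignment }X,\tag{2}$$

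with real matrices $c,u^t,v^t$. Let $\rho$ be the least possible $r$. Every instance has $\rho\le n^2$. The linearizable instances have $\rho=0$, and those of Class 2 have $\rho\le1$. The value of $\rho$ cannot be read from the rank of $C$ as an $n^2\times n^2$ matrix, since even a linearizable instance can have full rank. We prove the following for $n\ge4$, with rational costs in all algorithmic statements.

- The number $\rho$ lies between $\sigma/32$ and $4\sigma$, where $\sigma$ is the generic rank of an explicit matrix (Theorem 1).
- A decomposition with at most $128\rho$ products and well-scaled factors can be found in deterministic polynomial time (Theorem 2). The case $\rho=0$ is the linearization problem of [5].
- If $f$ is a linear function minus $\kappa$ squares and has integer second differences of absolute value at most $M$, it is minimized exactly by $(n(M+1))^{O(\kappa)}$ LAPs (Theorem 3). The case $\kappa=0$ contains Theorem 1 of [4].
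- If $f$ is a monotone or concave quadratic function of one LAP objective, it is minimized in polynomial time for arbitrary costs (Theorem 4). This class contains both classes of [4].
- Any instance can be solved to within $\varepsilon$ times the range of $f$ in randomized time $(n/\varepsilon)^{O(\rho)}$ times a polynomial (Theorem 5).

Low-rank objectives have been studied when the low-rank representation is supplied. Chen [10] related special cases of the QAP to parametric LAPs. Berstein and Onn [11] optimized functions of a fixed number of LAP objectives with unary weights, and Mittal and Schulz [12] gave approximation schemes for low-rank functions over polytopes. Our optimization steps use the standard methods of this literature. The new part is the recovery of the representation from $C$, and we know of no earlier result that does this for general $\rho$.

The recovery is a low-rank matrix completion problem. Such problems are NP-hard in general [13]. The case of an unknown diagonal is treated in [14], and a related stability question for the rank of commutators in [15]. Our proof borrows the displacement operators of Kailath et al. [16], and the idea, found in Flanders [17], of perturbing a matrix of maximum rank in a family. The algorithm also borrows local search on the rank from Geelen [18] and the maximal volume principle from Goreinov and Tyrtyshnikov [19].

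## 2. New classes of solvable instances

We assume $n\ge4$ throughout and write $L$ for the length of the input. A *cell* is a pair $(i,j)\in I^2$, and a *line* is a row or a column. Two cells are *separated* if they share no line. We identify an $n^2\times n^2$ matrix $G$ with the bilinear form $G(Y,Y')=\sum G_{ij,kl}\,y_{ij}y'_{kl}$. Put $F_{ij,kl}=C_{ijkl}+C_{klij}$, so that $f(X)=\frac12F(X,X)$.

A *rectangle* is a matrix $(e_i-e_{i'})(e_j-e_{j'})^{\mathsf T}$ with $i\ne i'$ and $j\ne j'$, where the $e_i$ are unit vectors. Two rectangles are *disjoint* if their supports share no line. For disjoint $Y,Y'$, choose an assignment $X$ containing the four cells where $Y+Y'$ equals $-1$. Then $X+Y$, $X+Y'$ and $X+Y+Y'$ are assignments, and

$$F(Y,Y')=f(X+Y+Y')-f(X+Y)-f(X+Y')+f(X).\tag{3}$$

We call these numbers the *second differences* of the instance, and denote their largest absolute value by $M$. They depend only on the values of $f$ on assignments, and do not change when a linearizable instance is added to $C$.

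### 2.1. Mixed decomposition

We first remove the additive terms from $F$. Put $y_i=e_i-e_1$ and $y'_k=e_k-e_2$. For $i,k\in I$, define

$$\theta_{ik}=y_i\otimes y'_k-[i=2]\,y_2\otimes y'_3-[k=1]\,y_3\otimes y'_1,\tag{4}$$

where a bracket equals 1 if its condition holds and 0 otherwise. Write $F[y\otimes y',z\otimes z']=F(yz^{\mathsf T},y'z'^{\mathsf T})$, and extend this notation bilinearly. Define the matrix $A$ by

$$A_{ij,kl}=F[\theta_{ik},\theta_{jl}]\quad\text{if }i\ne k\text{ and }j\ne l,\qquad A_{ij,kl}=0\quad\text{otherwise}.$$

**Lemma 1.** *(a) Each entry of $A$ is a sum of at most nine terms $F(Y,Y')$, with disjoint rectangles $Y,Y'$ that depend only on the position of the entry.*

*(b) If $A'$ agrees with $A$ on all pairs of separated cells, then $f(X)-\frac12A'(X,X)$ is linearizable. Its linear costs can be computed in $O(n^4)$ operations.*

**Proof.** (a) Let $i\ne k$. If $i=1$ or $k=2$, then $\theta_{ik}=0$. The other cases are

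$$\begin{aligned}
\theta_{ik}&=(e_i-e_1)\otimes(e_k-e_2) &&(i,k\ge3),\\
\theta_{2k}&=(e_2-e_1)\otimes(e_k-e_3) &&(k\ge3),\\
\theta_{i1}&=(e_i-e_3)\otimes(e_1-e_2) &&(i\ge3),\\
\theta_{21}&=(e_2-e_4)\otimes(e_1-e_3)+(e_3-e_4)\otimes(e_2-e_1)+(e_1-e_4)\otimes(e_3-e_2).
\end{aligned}$$

In each nonzero term, the two factors are differences of unit vectors with disjoint supports. Expanding $F[\theta_{ik},\theta_{jl}]$ proves (a).

(b) By (4), for all $i,k$ we have $\theta_{ik}=e_i\otimes e_k+\xi_i+\eta_k$, where $\xi_i$ depends only on $i$ and $\eta_k$ only on $k$. Hence

$$F[\theta_{ik},\theta_{jl}]-F_{ij,kl}=F[\xi_i+\eta_k,\theta_{jl}]+F[e_i\otimes e_k,\xi_j+\eta_l].$$

The right side is a sum of four arrays, each of which omits an index. As in [4], summing over the omitted index makes each of them linear on assignments. For example, $\sum G_{ijk}x_{ij}x_{kl}=\sum_{i,j}(\sum_kG_{ijk})x_{ij}$.

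Finally, $A'$ differs from the array $F[\theta_{ik},\theta_{jl}]$ only on pairs of cells that share a line. For such a pair, $x_{ij}x_{kl}$ equals $x_{ij}$ if the cells coincide and 0 otherwise. All these linear costs are obtained by summing $O(n^4)$ terms. □

We therefore look for a matrix of low rank that agrees with $A$ on separated pairs. For $\alpha,\beta\in\mathbb R^n$, define

$$B(\alpha,\beta)_{ij,kl}=(\alpha_i-\alpha_k)(\beta_j-\beta_l)\,A_{ij,kl}.\tag{5}$$

The multiplier vanishes on the entries that we are free to choose. Let $\sigma$ be the maximum rank of $B(\alpha,\beta)$ over all $\alpha,\beta$.

Let $P'$ and $P$ be lists of $s$ cells each. Let $D$ be the minor of $B$ with rows $P'$ and columns $P$, with $D=1$ if $s=0$. For $p\in P$ and any cell $q$, let $D_{pq}$ be this determinant with column $p$ replaced by column $q$. A *bordered minor* is obtained by appending one cell to each list. All of these are polynomials in $\alpha,\beta$. A *slice* through $(\bar\alpha,\bar\beta)$ is a plane on which one coordinate of $\alpha$ and one coordinate of $\beta$ vary, while the others stay fixed.

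**Lemma 2.** *Suppose that $D(\bar\alpha,\bar\beta)\ne0$, and that all bordered minors vanish on all slices through $(\bar\alpha,\bar\beta)$. Then $f$ has a decomposition (2) with $4s$ products.*

**Proof.** Fix a cell $q=(k,l)$, and consider the slice on which $\alpha_k$ and $\beta_l$ vary. Put $z_{pq}=D_{pq}/D$. Since the bordered minors vanish, Cramer's rule shows that, near $(\bar\alpha,\bar\beta)$ on this slice, column $q$ of $B$ is the combination of the columns $p\in P$ with coefficients $z_{pq}$. Thus, for every cell $(i,j)$,

$$(\alpha_i-\alpha_k)(\beta_j-\beta_l)A_{ij,q}=\sum_{p=(a,b)\in P}(\alpha_i-\alpha_a)(\beta_j-\beta_b)\,z_{pq}\,A_{ij,p}.$$

Let $\partial_q$ denote $\partial^2/\partial\alpha_k\partial\beta_l$, evaluated at $(\bar\alpha,\bar\beta)$. If $(i,j)$ is separated from $q$, then $\alpha_i$ and $\beta_j$ are constant on the slice. Applying $\partial_q$ gives

$$A_{ij,q}=\sum_{p=(a,b)\in P}A_{ij,p}\Big\{\bar\alpha_i\bar\beta_j\,\partial_qz_{pq}-\bar\alpha_i\,\partial_q(\beta_bz_{pq})-\bar\beta_j\,\partial_q(\alpha_az_{pq})+\partial_q(\alpha_a\beta_bz_{pq})\Big\}.\tag{6}$$

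Each of the $4s$ terms is a function of $(i,j)$ times a function of $q$. Accordingly, for each $p\in P$, take four matrices $u^t$ with entries

$$\bar\alpha_i\bar\beta_jA_{ij,p},\qquad\bar\alpha_iA_{ij,p},\qquad\bar\beta_jA_{ij,p},\qquad A_{ij,p}.\tag{7}$$

Let the entry at $q$ of the corresponding $v^t$ be one half of the accompanying derivative in (6), with its sign. Then $A'_{ij,kl}=2\sum_tu^t_{ij}v^t_{kl}$ agrees with $A$ on separated pairs, and Lemma 1(b) supplies $c$. □

**Theorem 1.** *Every instance of the QAP with $n\ge4$ satisfies*

$$\sigma/32\le\rho\le4\sigma.$$

**Proof.** Choose $(\bar\alpha,\bar\beta)$ and a minor of order $\sigma$ that is nonzero there. Its bordered minors vanish identically, so Lemma 2 gives $\rho\le4\sigma$.

For the other inequality, take a decomposition with $\rho$ products and put $F^*_{ij,kl}=\sum_t(u^t_{ij}v^t_{kl}+v^t_{ij}u^t_{kl})$. This matrix has rank at most $2\rho$. By (3), it agrees with $F$ on disjoint rectangles. Lemma 1(a) then gives

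$$B(\alpha,\beta)_{ij,kl}=F^*\big[(\alpha_i-\alpha_k)\theta_{ik},\,(\beta_j-\beta_l)\theta_{jl}\big].\tag{8}$$

This holds for all pairs of cells, since both sides vanish when the cells share a line. By (4),

$$\begin{aligned}(\alpha_i-\alpha_k)\theta_{ik}={}&(\alpha_iy_i)\otimes y'_k-y_i\otimes(\alpha_ky'_k)\\&-([i=2]y_2)\otimes((\alpha_2-\alpha_k)y'_3)-((\alpha_i-\alpha_1)y_3)\otimes([k=1]y'_1).\end{aligned}$$

In each of the four terms, the first factor depends only on $i$ and the second only on $k$. Expand the second argument of (8) in the same way. Then $B$ becomes a sum of 16 matrices with entries $F^*(Y_{ij},Y'_{kl})$, where $Y_{ij}$ depends only on the row index and $Y'_{kl}$ only on the column index. Each has rank at most $2\rho$, so $\sigma\le32\rho$. □

Lemma 2 needs maximum rank only along slices, and this can be reached by local search. The algorithm below also enlarges the pivot minor, which keeps the derivatives in (6) small. Let $\gamma=2n^4$ and $\Gamma=\{0,1/\gamma,2/\gamma,\dots,1\}$. The *neighbors* of a point of $\Gamma^n\times\Gamma^n$ are the points of $\Gamma^n\times\Gamma^n$ on the slices through it, including the point itself.

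**Algorithm 1.**

*Step 1.* Compute $A$. Start with $\bar\alpha=\bar\beta=0$ and empty lists $P',P$.

*Step 2.* If a bordered minor is nonzero at a neighbor of $(\bar\alpha,\bar\beta)$, move to that neighbor, extend the lists accordingly, and repeat Step 2.

*Step 3.* If some $|D_{pq}|$ exceeds $2|D(\bar\alpha,\bar\beta)|$ at a neighbor, move to that neighbor, replace $p$ by $q$ in $P$, and return to Step 2. The choice $q=p$ is allowed.

*Step 4.* Return the decomposition constructed in Lemma 2.

**Theorem 2.** *For rational costs and $n\ge4$, Algorithm 1 runs in time polynomial in $L$. It returns a rational decomposition (2) with $r\le\min\{128\rho,4n^2\}$ products, in which*

$$|u^t_{ij}|\le9M,\qquad|v^t_{ij}|=O(n^8),$$

*with an absolute implied constant. If the second differences are integers, then every $\gamma^2u^t$ is an integer matrix.*

**Proof.** The minor $D$ is nonzero at the current point throughout. Step 2 therefore makes at most $n^2$ moves. Between these, every move in Step 3 at least doubles $|D|$. At grid points, the entries of $B$ have polynomial length and a common denominator of polynomial length. Hence all nonzero minors have absolute values between $2^{-L^{O(1)}}$ and $2^{L^{O(1)}}$, and the number of moves is polynomial. Each move examines polynomially many determinants. The derivatives in Step 4 are obtained by interpolating $D$ and $D_{pq}$ on the slices.

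At termination, the bordered minors vanish on the grid $\Gamma^2$ in every slice. Their degree in each variable is at most $n^2+1<|\Gamma|$, so they vanish on the whole slice. Lemma 2 applies and gives $r=4s\le4\sigma$. The bound on $r$ follows from Theorem 1 and $\sigma\le n^2$. The assertions about $u^t$ follow from (7) and Lemma 1(a).

To bound $v^t$, we use Markov's inequality [20]: a polynomial $\pi$ of degree at most $d$ satisfies $\|\pi'\|\le2d^2\|\pi\|$, where $\|\cdot\|$ is the maximum absolute value on $[0,1]$. Every point of $[0,1]$ is within $1/(4n^4)$ of $\Gamma$. For $d\le n^2$, we get $\|\pi\|\le\max_\Gamma|\pi|+\frac12\|\pi\|$, that is, $\|\pi\|\le2\max_\Gamma|\pi|$.

Put $\bar D=|D(\bar\alpha,\bar\beta)|$ and fix a slice. By Step 3, every $D_{pq}$, including $D=D_{pp}$, is bounded by $2\bar D$ on $\Gamma^2$. Applying the last inequality in each variable bounds it by $8\bar D$ on $[0,1]^2$.

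Each function differentiated in (6) has the form $N/D$, where $N$ is $D_{pq}$ multiplied by $1$, $\alpha_a$, $\beta_b$ or $\alpha_a\beta_b$. Both $N$ and $D$ are bounded by $8\bar D$ on the square and have degree at most $n^2+1$ in each variable. Their first derivatives are thus $O(n^4)\bar D$, and their mixed derivatives are $O(n^8)\bar D$. With subscripts 1 and 2 for the two partial derivatives,

$$\partial_q\frac ND=\frac{N_{12}}D-\frac{N_1D_2+N_2D_1+ND_{12}}{D^2}+\frac{2ND_1D_2}{D^3}=O(n^8).\qquad\square$$

The final minor certifies the quality of the output, since it proves $\rho\ge s/32=r/128$.

If the bounds on the factors are not needed, randomization gives a faster method. Draw the coordinates of $\bar\alpha,\bar\beta$ uniformly from $\{1,\dots,4n^2\}$. A nonzero minor of order $\sigma$ has total degree at most $2n^2$, so by the Schwartz–Zippel lemma $B(\bar\alpha,\bar\beta)$ has rank $\sigma$ with probability at least $1/2$. Gaussian elimination finds a largest nonzero minor in $O((\sigma+1)n^4)$ operations. For each $q$, differentiating the linear system that defines the $z_{pq}$ gives the derivatives in $O(\sigma^3)$ operations. We check (6) on all separated pairs and draw again if it fails. This finds at most $128\rho$ products in an expected $O((\rho+1)n^4+\rho^3n^2)$ arithmetic operations. For each fixed $\rho$, that is the order attained in [5] for $\rho=0$.

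### 2.2. Decompositions that are solvable as LAPs

Algorithm 1 need not preserve the signs of a decomposition that we hope to exploit. We now show that those signs reappear once a few lines have been assigned.

For $R,S\subseteq I$, let $V(R,S)$ be the space of matrices supported on $R\times S$ with zero row and column sums. It is spanned by rectangles. The rows outside $R$ and the columns outside $S$ are the *omitted* lines.

A *branch* is a set of pairwise separated cells, each on an omitted line, that together meet every omitted line. With $m$ omitted lines there are at most $n^m$ branches, and every assignment contains exactly one of them. A branch leaves rows $R'\subseteq R$ and columns $S'\subseteq S$ unassigned, with $|R'|=|S'|$. The affine hull of its completions is $X_0+V(R',S')$, where $X_0$ is any completion. We call this the *hull* of the branch.

Let $h$ be the polynomial on the right side of (2) returned by Algorithm 1. Write $h(X)=\langle c,X\rangle+Q(X,X)$ with $Q$ symmetric. The rank of $Q$ is at most $2r\le256\rho$.

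**Lemma 3.** *Let $h^*$ be a polynomial of degree at most two that agrees with $f$ on all assignments. Suppose that its symmetric quadratic part $Q^*$ has rank at most $r^*$. Then one can omit at most $4(2r+r^*)$ lines so that $Q=Q^*$ on $V(R,S)$, and $h=h^*$ on the hull of every branch.*

**Proof.** The form $N=Q-Q^*$ has rank at most $w=2r+r^*$. By (3), it vanishes on disjoint rectangles. Choose at most $w$ rectangles $Y_a$ such that the functionals $N(Y_a,\cdot)$ span all the functionals $N(Y,\cdot)$ with $Y\in V(I,I)$. Omit their rows and columns.

A rectangle $Y'$ supported on $R\times S$ is disjoint from every $Y_a$. Therefore $N(Y,Y')=0$ for all $Y\in V(I,I)$, and $N$ vanishes on $V(R,S)$. It follows that $h-h^*$ is affine on the hull of each branch. It is zero on the completions, so it is zero on the hull. □

Let $\kappa$ be the least integer for which there are real matrices $c^*,w^1,\dots,w^\kappa$ with

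$$f(X)=\langle c^*,X\rangle-\sum_{t=1}^{\kappa}\langle w^t,X\rangle^2\qquad\text{for every assignment }X.\tag{9}$$

Subtracting a large multiple of $\sum(x_{ij}^2-x_{ij})$ makes any objective concave. Hence $\kappa$ is always defined, and $\rho\le\kappa\le n^2$.

**Theorem 3.** *An instance with $n\ge4$, rational costs and integer second differences can be solved exactly as $(n(M+1))^{O(\kappa)}$ LAPs, in deterministic time $(n(M+1))^{O(\kappa)}L^{O(1)}$. Neither $\kappa$ nor the decomposition (9) has to be given.*

**Proof.** Search through sets of omitted lines, in order of increasing size, until $Q$ is negative semidefinite on $V(R,S)$. By Lemma 3 applied to (9), the search succeeds with $O(\kappa)$ lines. It examines $n^{O(\kappa)}$ sets and leaves $n^{O(\kappa)}$ branches.

Fix a branch, and write $u(Z)=(\langle u^t,Z\rangle)_{t\le r}$. If $Y\in V(R',S')$ and $u(Y)=0$, then $Q(Y,Y)=\sum_t\langle u^t,Y\rangle\langle v^t,Y\rangle=0$. Semidefiniteness gives $Q(Y,\cdot)=0$ on $V(R',S')$. Thus, for $Z$ in the hull, the restriction of the gradient $\nabla h(Z)$ to $V(R',S')$ depends only on $u(Z)$.

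By Theorem 2, for every assignment $X$ the vector $u(X)$ belongs to

$$\mathcal Y=\{y\in\gamma^{-2}\mathbb Z^r:\ |y_t|\le9nM\text{ for all }t\}.$$

This set has $(n(M+1))^{O(\kappa)}$ elements. For each $y\in\mathcal Y$, solve the linear system $u(Z)=y$ on the hull. If it has a solution $Z$, minimize $\langle\nabla h(Z),X\rangle$ over the completions of the branch. This is a LAP.

Let $X^*$ be optimal for the QAP, and consider its branch with $y=u(X^*)$. The LAP solution $X'$ satisfies $\langle\nabla h(X^*),X'-X^*\rangle\le0$. Since $h$ is concave on the hull,

$$f(X')=h(X')\le h(X^*)+\langle\nabla h(X^*),X'-X^*\rangle\le f(X^*).$$

So one of the LAP solutions is optimal. □

The procedure is summarized as follows.

**Algorithm 2.**

*Step 1.* Run Algorithm 1.

*Step 2.* Find a smallest set of omitted lines for which $Q$ is negative semidefinite on $V(R,S)$.

*Step 3.* For each branch and each $y\in\mathcal Y$, find a point $Z$ in the hull with $u(Z)=y$, if there is one. Complete the branch by solving the LAP with costs $\nabla h(Z)$.

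*Step 4.* Return the best assignment found.

For a linearizable instance, $\kappa=M=0$ and Algorithm 2 solves a single LAP. More generally, its running time is polynomial whenever $C$ is the sum of an arbitrary rational linearizable instance and a fixed number of arrays $-w_{ij}w_{kl}$ with polynomially bounded integer entries. The summands need not be known. A simple example is $f(X)=\langle c,X\rangle-(\operatorname{tr}X)^2$, which has $\kappa=1$ and $M=8$ and is not linearizable for any $c$.

When $f$ depends on only one LAP objective, no assumption on the second differences is needed. Define Class 3 to consist of the instances for which

$$f(X)=\varphi(\langle v,X\rangle)\qquad\text{for every assignment }X,$$

where $v$ is a real matrix and $\varphi$ is a polynomial of degree at most two. We require $\varphi$ to be monotone or concave on the interval between the least and greatest values of $\langle v,X\rangle$. Taking $\varphi(z)=z$ gives all linearizable instances, and taking $\varphi(z)=z^2$ covers Class 2. Unlike Class 2, this class depends only on the objective values and not on the array that represents them.

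**Theorem 4.** *For $n\ge4$ and rational costs, a deterministic polynomial time algorithm either returns an optimal assignment or correctly reports that the instance is not in Class 3.*

**Proof.** Members of Class 3 have $\rho\le1$, so reject if Algorithm 1 returns $r>128$. Otherwise try every set of at most $4(2r+1)$ omitted lines, and test each of its branches as follows.

Compute the span of the gradients of $h$ on the hull, regarded as functionals on $V(R',S')$. The branch fails if the dimension exceeds one. If the dimension is zero, then $h$ is constant on the hull, the branch passes, and we keep any completion.

If the span is generated by a nonzero rational functional $w$, then $h(Z)=\psi(\langle w,Z\rangle)$ on the hull, for a computable polynomial $\psi$ of degree at most two. Minimize and maximize $\langle w,X\rangle$ over the completions by two LAPs. The branch passes if $\psi$ attains its minimum over the resulting interval at an endpoint. In that case, the better of the two LAP solutions is optimal in the branch.

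If all branches pass for some set of lines, return the best completion, which is optimal. Otherwise reject.

For a member of Class 3, Lemma 3 provides a set of lines for which $h=\varphi(\langle v,\cdot\rangle)$ on every hull. On each hull, either $h$ is constant or $w$ is proportional to $v$ on $V(R',S')$. In the latter case, $\psi$ is monotone or concave on its interval. Hence all branches pass. □

### 2.3. Decompositions without a sign condition

Without a sign condition, the problem is NP-hard already for $\rho=1$, as noted in [4]. It can still be approximated for every fixed $\rho$.

We use the following known result [21,22]. Given integer weights between $0$ and $W$ on the cells and a target, a randomized algorithm running in time polynomial in $n$ and $W$ finds, with probability at least $1/2$, an assignment whose weight equals the target, if one exists. We apply it to several weight matrices at once, as in [11].

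Let $\Delta=\max f-\min f$, where the extrema are over assignments.

**Theorem 5.** *For $n\ge4$, rational costs and rational $0<\varepsilon\le1$, a randomized algorithm finds, with probability at least $1/2$, an assignment $X$ such that*

$$f(X)\le\min f+\varepsilon\Delta.$$

*It needs only $C$ and $\varepsilon$, and runs in time $(n/\varepsilon)^{O(\rho)}L^{O(1)}$. For integer costs of absolute value at most $U\ge1$, an optimal assignment is found with the same probability in time $(nU)^{O(\rho)}L^{O(1)}$.*

**Proof.** Run Algorithm 1. If $r=0$, solve the LAP. Otherwise $\rho\ge1$ and $\Delta>0$.

By (3), $M\le2\Delta$. By Theorem 2, the sum of the products in (2) has absolute value $O(n^{12})M$ on assignments. Hence the range $\Delta_c$ of $\langle c,X\rangle$ is $O(n^{12})\Delta$. Two LAPs compute $\Delta_c$. Put $H=M+\Delta_c$, so that $0<H=O(n^{12})\Delta$.

Replace $c$ by its reduced costs with respect to an optimal dual solution of the minimization LAP. This changes the objective by a constant. The new costs are nonnegative and have minimum assignment value zero. Every cell lies in some assignment, so all the new costs are at most $H$.

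For $0<\delta\le1$, round the entries of $c/H$, $u^t/H$ and $v^t$ down to multiples of $\delta$. On an assignment, the linear term changes by at most $n\delta H$, and each product changes by $O(n^{10})\delta H$. There are at most $4n^2$ products, so the total error is $O(n^{24})\delta\Delta$. With $\delta=\varepsilon/(Kn^{24})$ for a sufficiently large absolute constant $K$, the error is at most $\varepsilon\Delta/2$.

The rounded objective is a function of $2r+1$ LAP objectives whose weights, after division by $\delta$, are integers of absolute value $(n/\varepsilon)^{O(1)}$. Add constants to make the weights nonnegative. Combine the matrices as digits in a base larger than every assignment value. This gives one weight matrix, with entries $(n/\varepsilon)^{O(\rho)}$, whose value on an assignment determines the rounded objective.

Run the exact weight algorithm for every possible target, and return the best assignment found. With probability at least $1/2$, the run whose target is the weight of an optimal assignment succeeds. Its output has the same rounded objective as that assignment, so its true objective is within $\varepsilon\Delta$ of the optimum.

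For integer costs, $\Delta\le2n^2U$. Taking $\varepsilon=1/(2n^2U+1)$ makes the error less than one. □

Randomization enters this proof only through the exact weight problem. A deterministic algorithm for bipartite exact matching has been announced in a recent preprint [23], on which we do not rely.

The linear dependence of the exponent on $\rho$ cannot be improved under the randomized Exponential Time Hypothesis. By sparsification [24] and the standard linear-size reduction from 3-SAT, that hypothesis excludes time $2^{o(m)}$ for one-in-three satisfiability with at most $m$ variables and $m$ clauses.

Given such a formula, take $n=2m$ and represent variable $a$ by $x_{2a,2a}$. The diagonal $2\times2$ blocks realize every truth assignment. For a clause $e$, let $\ell_e(X)\in\{-1,0,1,2\}$ be its number of true literals minus one. This is a LAP objective, because $1=\sum_jx_{1j}$.

Divide the clauses into groups of at most $b=\lceil\log_2m\rceil$. For a group $e_0,e_1,\dots$, the sum $\sum_a4^a\ell_{e_a}(X)$ vanishes exactly when all its terms do, since a nonzero $\ell_e(X)$ is not divisible by 4. Let $f$ be the sum of the squares of these sums. Then $\min f=0$ exactly when the formula has a one-in-three assignment. Moreover, $U=m^{O(1)}$ and $\rho\le r=\lceil m/b\rceil$. Solving the instances with $\rho\le r$ in time $(nU)^{o(r)}L^{O(1)}$ would therefore decide the formula in time $2^{o(m)}$.

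## 3. Conclusion

The linearizable instances form the first level of a hierarchy, indexed by $\rho$, that includes every QAP. We have determined the level of an instance within a constant factor and found a corresponding decomposition in polynomial time. For rational costs and a fixed level, the instance can then be approximated in randomized polynomial time. Under the hypotheses of Theorem 3, with $\kappa$ fixed and $M$ polynomially bounded, or for members of Class 3, it is solved exactly by polynomially many LAPs.

Our method does not compute $\rho$ exactly, except when it is zero, and the exponents of the optimization algorithms are large. Reducing the factor 128, and deciding whether the dependence on $M$ can be removed from Theorem 3, are natural next questions.
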